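# TWO COST PARAMETERS CAN FORCE $n^{\Theta(\log^2 n)}$ OPTIMAL SOLUTIONS IN LEONTIEF PROGRAMS WITH TWO NONZEROS PER COLUMN

Claude

*Autonomous unpublished manuscript*

Adler and Cosares gave a strongly polynomial algorithm for linear programs with a pre-Leontief matrix, at most two nonzeros per column, and a nonnegative right-hand side. We determine, up to a constant factor in the exponent, how many solutions are needed to solve such a program in $n$ variables for all costs in a $k$-parameter affine family. The worst case is $n^{\Theta(\log n)}$ for $k=1$ and $n^{\Theta(k\log^2 n)}$ for $2\le k\le\sqrt n$. The second bound is attained by acyclic generalized transshipment problems with multipliers arbitrarily close to one. With multipliers equal to one, $n^{O(k\log n)}$ solutions always suffice.

---

Let $c(t)=c^0+t_1c^1+\dots+t_kc^k$, and associate two linear programs with each $t\in\mathbb R^k$:

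**Problem P$(t)$**

Minimize $c(t)^Tx$ subject to $Ax=b,\ x\ge0$.

**Problem D$(t)$**

Maximize $b^Ty$ subject to $A^Ty\le c(t)$.

Here $A$ is an $m\times n$ matrix of rank $m$. We study the class of Adler and Cosares (1991): each column of $A$ has at most two nonzeros, at most one of them is positive, and $b\ge0$. We assume that the primal constraints are feasible.

Adler and Cosares solve any one such program in strongly polynomial time. Dadush et al. (2024) have since done so without the sign conditions. The earlier argument, however, also shows that the class behaves very well when $b$ changes: if $A$ is Leontief, one dual vector is optimal for every $b\ge0$. We ask how much of this economy survives when the costs change.

A *cover* is a set of feasible solutions that contains an optimal solution of **P**$(t)$ whenever one exists. Let $\Phi_k(n)$ be the worst-case size of a smallest cover, over programs in the class with $k$ parameters and at most $n$ columns. We prove that

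$$\Phi_1(n)=n^{\Theta(\log n)},\qquad \Phi_k(n)=n^{\Theta(k\log^2n)}\quad(2\le k\le\sqrt n).$$

For general linear programs, one parameter can force exponential size (Murty 1980). The present class contains the shortest path problem, so it inherits the lower bound $n^{\Omega(\log n)}$ of Carstensen (1983). To our knowledge, no larger order of growth was known in this class for any fixed $k$. Our bounds show that flow multipliers leave the order of the exponent unchanged for one parameter and raise it for two.

Section 1 collects the earlier results that we use. Section 2 contains the construction and the matching upper bounds, and Section 3 discusses consequences.

## 1. PRELIMINARIES

### 1.1. Notation

Logarithms are to base two, and all implied constants are absolute. The *length* of a rational number is the size of its binary encoding. The map $z\mapsto\gamma z+a$ has *slope* $\gamma$ and *intercept* $a$. A single point counts as an interval.

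The sign patterns of $p$ affine functions divide $\mathbb R^k$ into at most $(2p+1)^k$ convex sets, called *cells*. Indeed, the maximum number $\nu(p,k)$ of cells satisfies $\nu(p,k)\le\nu(p-1,k)+2\nu(p-1,k-1)$.

### 1.2. Leontief Substitution Systems

A matrix is *pre-Leontief* if no column has two positive entries. It is *Leontief* if, in addition, $Ax=b,\ x\ge0$ is feasible for every $b>0$. The next two facts also underlie the algorithm of Adler and Cosares.

**Proposition 1** (Veinott 1968). *Let $A$ be pre-Leontief, let $b\ge0$, and let $Ax=b,\ x\ge0$ be feasible. After a permutation of rows and columns,*

$$A=\begin{pmatrix}A^1&A^2\\0&A^3\end{pmatrix},\qquad b=\begin{pmatrix}b^1\\0\end{pmatrix},$$

*where $A^1$ is Leontief. The basic feasible solutions are the vectors $(x^1,0)$ with $x^1$ basic feasible for $A^1x^1=b^1,\ x^1\ge0$.*

**Proposition 2** (Cottle and Veinott 1972). *If $A$ is Leontief and $A^Ty\le c$ is feasible, then this system has a componentwise greatest solution.*

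By Proposition 1, a cover for the subsystem becomes a cover for the whole program when padded with zeros. For upper bounds we may therefore take $A$ to be Leontief.

Let $T$ be the convex set of parameters for which **D**$(t)$ is feasible, and let $y^*(t)$ be its greatest solution. Each coordinate of $y^*$ is concave on $T$, since a convex combination of solutions is feasible at the corresponding combination of parameters. Problem **P**$(t)$ has an optimum exactly when $t\in T$, and its value is then $b^Ty^*(t)$.

Suppose that $y^*$ is affine on a convex set $C\subseteq T$, and let $x$ be optimal at a relative interior point of $C$. The affine function $c(t)^Tx-b^Ty^*(t)$ is nonnegative on $C$ and vanishes at that point, so it vanishes on all of $C$. Consequently,

> (∗) if $T$ is a union of $N$ convex sets, on each of which $y^*$ is affine, then there is a cover of size at most $N$.

### 1.3. Generalized Networks

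Scale each column having a positive entry so that this entry is one. Its dual constraint becomes

$$y_v\le\gamma_ey_u+c_e(t),\qquad\gamma_e>0.$$

We represent it by an edge $e=(u,v)$ carrying the map $z\mapsto\gamma_ez+c_e(t)$. If the column has no negative entry, $u$ is a root node $0$, with $y_0=0$. Columns without a positive entry produce no edge. When every column produces an edge, **P**$(t)$ is a generalized transshipment problem with *multipliers* $1/\gamma_e$. The network is *ordinary* if all multipliers are one.

Composing the maps along a walk $W$ gives

$$f_W(t,z)=\gamma_Wz+c_W(t),$$

where $\gamma_W>0$ is independent of $t$ and $c_W$ is affine. The empty walk gives the identity. If $W$ runs from $u$ to $v$, every dual solution satisfies $y_v\le f_W(t,y_u)$. This is the aggregation of constraints used by Shostak (1981).

A *block* is an acyclic network with an input and an output, in which every node and edge lies on an input–output path. A *path* of a block will always mean such a path. A *chain* is a block on nodes $0,\dots,m$ with one or two edges from $i-1$ to $i$ for each $i$, and no other edges.

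A block defines a program in our class: take the input as the root and place a unit demand at the output. A path $W$ carries a feasible flow of cost $f_W(t,0)$. By flow decomposition, every feasible solution is a convex combination of these path flows.

Call a list of parameter points *separated* if no path is optimal at two of them. An optimal flow decomposes into optimal paths, so no feasible solution is optimal at two separated points. Thus $N$ separated points force every cover to have at least $N$ members.

### 1.4. Parametric Shortest Paths

For ordinary shortest paths with one parameter, Gusfield (1980) proved the upper bound $n^{O(\log n)}$. The matching examples are due to Carstensen. Versions with short coefficients are given by Mulmuley and Shah (2001) and by Gajjar and Radhakrishnan (2019, Theorem 1).

**Proposition 3.** *For every large $S$ there is an ordinary block with at most $S$ edges, with costs affine in one parameter, whose optimal value has $S^{\Omega(\log S)}$ breakpoints. The cost coefficients can be taken to be integers of length polynomial in $S$.*

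Upper bounds for ordinary networks with several parameters appear in Gajjar and Radhakrishnan (2019) and in Barth, Funke and Proissl (2022). We recall the sharper bound $n^{O(k\log n)}$ from a recent preprint, *Shortest Paths with Linear Edge Weights*, which we cite from memory. That bound also follows from Theorem 2 below, and we claim no novelty for it.

Minima of compositions of affine maps occur in the work of Nelson (1978) and of Lueker, Megiddo and Ramachandran (1990) on two-variable inequalities. Our upper bounds use their method of doubling the walk length. Foschini, Hershberger and Suri (2014) obtain $n^{\Theta(\log n)}$ pieces when the only parameter is the value supplied at the input; see also Gajjar et al. (2021). We borrow their device of simulating a parametric cost by a map close to the identity.

## 2. BOUNDS ON THE SIZE OF A COVER

### 2.1. A Construction With Two Parameters

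Suppose that $g_1$ and $g_2$ are concave and that their difference oscillates. The map

$$(\lambda,\mu)\mapsto(\mu+g_1(\lambda),\ \mu+g_2(\lambda))$$

then covers a strip of the plane many times. Substituting it for the parameters multiplies the number of separated points. Folding of this kind is familiar from neural networks (Montúfar et al. 2014).

The obstacle here is that a path carries only one number, so it cannot store a new parameter pair. We recompute a parameter whenever it is needed, while the accumulated cost passes through as a small perturbation. This use of cancellation is in the spirit of Ben-Or and Cleve (1992). Each substitution only doubles the number of edges that depend on $t$, so it can be repeated logarithmically often.

A *folding pair of order $Q$* consists of two ordinary blocks $R_1,R_2$, with costs affine in a scalar $\lambda$, and points $\lambda_1<\dots<\lambda_{2Q}$. The optimal values $g_1,g_2$ of the blocks, which are concave, must satisfy

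$$(g_1-g_2)(\lambda_{2j-1})\le-1,\qquad(g_1-g_2)(\lambda_{2j})\ge1\qquad(1\le j\le Q).$$

**Lemma 1.** *For every large $S$ there is a folding pair of order $S^{\Omega(\log S)}$ with at most $S$ edges in each block. There is also one of order $\Omega(S)$ whose blocks are chains with at most $S$ edges. In both cases the cost coefficients are integers, and they and the points $\lambda_j$ have length polynomial in $S$.*

**Proof.** Take a block from Proposition 3 with at most $S/2$ edges. Split nodes with edges of cost zero until each node has at most two entering edges. This at most doubles the number of edges.

At a node with two entering edges, the distance from the input is $\min\{g_1,g_2\}$, where $g_i$ is the distance through the $i$th edge. Consider a breakpoint of this minimum that is a breakpoint of neither $g_i$. Near it, $g_1-g_2$ is affine and changes sign. Call such a point a *crossing* at the node.

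Every breakpoint at the output can be traced back to a crossing at some node. Some node therefore has $X=S^{\Omega(\log S)}$ crossings. Let $R_i$ consist of the paths from the input that enter this node by its $i$th edge. From points just to the left and right of the crossings, we can select $2\lfloor X/2\rfloor$ points at which $g_1-g_2$ is alternately negative and positive. Crossings and breakpoints have polynomial length, so the selected points can be given polynomial length too. Multiplying all costs by an integer of polynomial length makes the differences at least one in absolute value.

For chains, take $Q=\lfloor(S-1)/2\rfloor$ and

$$g_1(\lambda)=2\lambda-1+\sum_{j=1}^Q\min\{0,4(2j-1-\lambda)\},\qquad g_2(\lambda)=\sum_{j=1}^Q\min\{0,4(2j-\lambda)\}.$$

Their difference takes the values $-1,1,-1,\dots,1$ at $0,1,\dots,2Q-1$. ∎

Now let $k=2$. An edge has *type* $i\in\{1,2\}$ if its map is $z\mapsto z+t_i$. A block is *typed* if every path contains a typed edge and all other edges are independent of $t$.

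**Lemma 2.** *Let $G$ be a typed block with $p$ typed edges and $N$ separated points. Let $R_1,R_2$ be a folding pair of order $Q$ with at most $S$ edges each. Then there is a typed block $G'$ with $2p$ typed edges, at most $p(S+3)$ more edges than $G$, and $NQ$ separated points. If $G,R_1,R_2$ are chains, so is $G'$.*

**Proof.** Choose $K\ge1+|\tau_1-\tau_2|$ for all the given points $\tau=(\tau_1,\tau_2)$. Multiply the costs of $R_1$ and $R_2$ by $K$, and continue to write $g_1,g_2$ for their values. Write $\alpha_e+\beta_e\lambda$ for the cost of an edge of $R_i$, and $h_W(\lambda)$ for the cost of a path $W$. The *excess* of $W$ is $h_W-g_i\ge0$.

For each $\tau$ and each $j\le Q$, continuity gives a point $\lambda_{\tau j}\in(\lambda_{2j-1},\lambda_{2j})$ where $g_1-g_2=\tau_1-\tau_2$. Hence there is a number $\mu_{\tau j}$ with

$$\mu_{\tau j}+g_i(\lambda_{\tau j})=\tau_i\qquad(i=1,2).\tag{1}$$

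We claim that, for $j<j'$, every path $W$ of either $R_i$ has excess at least one at $\lambda_{\tau j}$ or at $\lambda_{\tau j'}$. If $i=1$, the convex function $h_W-g_2$ is at least $K$ at the intermediate point $\lambda_{2j}$. It is therefore at least $K$ at one of the two ends, and there

$$h_W-g_1\ge K-(\tau_1-\tau_2)\ge1.$$

If $i=2$, apply the same argument to $h_W-g_1$ and the intermediate point $\lambda_{2j'-1}$. This proves the claim.

Let $\delta>0$ be small enough that every $1+\delta\beta_e$ is positive. Form $R_i^\delta$ from $R_i$ by giving edge $e$ the map

$$z\mapsto(1+\delta\beta_e)z+\delta\alpha_e.$$

This block involves no parameter. Obtain $G'$ by replacing each edge of type $i$ in $G$ with the following five parts in series:

$$z\mapsto\delta z,\qquad z\mapsto z+t_1,\qquad R_i^\delta,\qquad z\mapsto z/\delta,\qquad z\mapsto z+t_2.\tag{2}$$

The block $G'$ is typed, has the stated numbers of edges, and is a chain if its ingredients are chains. As its $NQ$ points we take

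$$t^{\tau j}=(\lambda_{\tau j},\ \mu_{\tau j}-\lambda_{\tau j}/\delta).$$

Fix one of them and drop the subscripts of $\lambda$ and $\mu$. Traversing (2) by a path $W$ of $R_i$ applies the map

$$z\mapsto\Gamma z+\mu+\lambda\frac{\Gamma-1}{\delta}+\sum_{e\in W}\alpha_e\Gamma_e.\tag{3}$$

Here $\Gamma=\prod_{e\in W}(1+\delta\beta_e)$, and $\Gamma_e$ is the same product over the edges after $e$. As $\delta\to0$, this map tends to $z\mapsto z+\mu+h_W(\lambda)$. By (1), the limit is

$$z\mapsto z+\tau_i+\bigl(h_W(\lambda)-g_i(\lambda)\bigr).$$

A path of $G'$ consists of a path $U$ of $G$ together with a choice of $W_e$ for each typed edge $e$ of $U$. Its cost at $t^{\tau j}$ thus tends to

$$f_U(\tau,0)+\sum_{e\in U\text{ typed}}w_e\bigl(h_{W_e}(\lambda_{\tau j})-g_{i(e)}(\lambda_{\tau j})\bigr),\tag{4}$$

where $i(e)$ is the type of $e$ and $w_e>0$ is the slope of the part of $U$ after $e$.

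Expression (4) is minimized exactly when $U$ is optimal at $\tau$ and every $W_e$ has excess zero. There are finitely many paths and points. For small $\delta$, therefore, every optimal path at every $t^{\tau j}$ minimizes (4).

Suppose that one path is optimal at both $t^{\tau j}$ and $t^{\tau'j'}$. Then $U$ is optimal at $\tau$ and $\tau'$, so $\tau=\tau'$. Since $U$ contains a typed edge, the claim gives $j=j'$. ∎

Start with a single typed edge and the point $(0,0)$. After $r$ applications of Lemma 2 we have a block with

$$\text{at most }2^r(S+3)\text{ edges}\quad\text{and}\quad Q^r\text{ separated points}.\tag{5}$$

The next lemma controls the numbers in this block.

**Lemma 3.** *Let $0<\varepsilon<1$, and use either folding pair of Lemma 1. The block in (5) can be chosen with all multipliers in $[1-\varepsilon,1+\varepsilon]$ and with rational data of length polynomial in $2^r$, $S$ and $\log(2/\varepsilon)$.*

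**Proof.** For an integer $M\ge2$, call a block and its list of points *$M$-regular* if:

i. the number of edges and the absolute values of the coordinates of the points are at most $M$;

ii. at each point, every subpath has slope in $[1/M,M]$ and intercept in $[-M,M]$;

iii. for any two of the points, every path exceeds the optimal cost by at least $1/M$ at one of them.

The initial block is $M$-regular for every $M$. Begin with an $M$ that exceeds $S$, $1/\varepsilon$, and the absolute values of all coefficients and points of the folding pair.

Apply Lemma 2 to an $M$-regular block, with $K=2M+1$. Since $w_e\ge1/M$, the claim in that proof shows that the limiting costs (4) satisfy iii. Along a path of $R_i$, both $\sum|\alpha_e|$ and $\sum|\beta_e|$ are at most $B=3M^3$. For $\delta B\le1$, expansion of the products gives

$$|\Gamma-1|\le2\delta B,\qquad|\Gamma_e-1|\le2\delta B,\qquad\Bigl|\Gamma-1-\delta\sum\beta_e\Bigr|\le\delta^2B^2.$$

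Thus the coefficients of (3) are within $\delta M^{O(1)}$ of their limits, and the limits have absolute value $M^{O(1)}$.

The cost of a path of $G'$ is a sum of at most $M$ terms, one for each edge of $U$. Each term is an intercept times the product of the later slopes. When $2\delta BM\le1$, these products differ from their limits by factors $1\pm\delta M^{O(1)}$. By ii, the cost is then within $\delta M^{O(1)}$ of (4). Taking $\delta=M^{-C}$, for a large absolute integer $C$, makes this error at most $1/(4M)$ and also gives $|\delta\beta_e|\le1/(2M)$.

Condition iii now holds in $G'$ with margin $1/(2M)$. A subpath of $G'$ consists of a perturbed subpath of $G$ and portions of at most two copies of (2). It follows that $G'$ is $M^{O(1)}$-regular. Its new data are ratios of integers of size $M^{O(1)}$. Each application of Lemma 2 therefore multiplies $\log M$ by at most a constant, which proves the assertion about lengths.

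Finally, substituting $y_v=s_vy'_v$, with $s_v>0$, changes the slope of $e=(u,v)$ to $\gamma_es_u/s_v$ and preserves optimal paths. Give the two terminals scale one. When an edge whose ends have scale $s$ is replaced by (2), give scale $\delta s$ to the nodes between the first and fourth parts, and scale $s$ to the remaining new node. The new typed edges again have ends of equal scale. After this substitution every slope is $1$ or $1+\delta\beta_e$, so every multiplier is within $\varepsilon$ of one. Each scale is a product of at most $r$ values of $\delta$, so the lengths remain polynomial. ∎

For large $n$, put $S=\lfloor\sqrt n\rfloor-3$ and $r=\lfloor\frac12\log n\rfloor$ in (5). The block has at most $n$ edges. The first pair of Lemma 1 gives $Q^r=n^{\Omega(\log^2n)}$. The second gives a chain with $Q^r=n^{\Omega(\log n)}$.

For $2\le k\le\sqrt n$, take $j=\lfloor k/2\rfloor$ copies of the first construction, each built with an allowance of $\lfloor n/j\rfloor\ge\sqrt n$ edges. Identify their roots, and give each copy its own two parameters and its own unit demand. A solution is optimal exactly when it is optimal in every copy. Different $j$-tuples of separated points thus require different solutions. This establishes our main result.

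**Theorem 1.** *Let $n$ be large, $2\le k\le\sqrt n$ and $0<\varepsilon<1$. There is an acyclic generalized transshipment problem with at most $n$ edges, $b\ge0$ and $k$ cost parameters, for which every cover has size $n^{\Omega(k\log^2n)}$. Its multipliers lie in $[1-\varepsilon,1+\varepsilon]$, and its data have length polynomial in $n$ and $\log(2/\varepsilon)$. For $k=2$ there is also a chain, with the same bounds on edges, multipliers and lengths, for which every cover has size $n^{\Omega(\log n)}$.*

### 2.2. An Upper Bound for Several Parameters

We return to the whole class, with cycles allowed. As explained in Section 1.2, we take $A$ to be Leontief. Define

$$F^\ell_{uv}(t,z)=\min\{f_W(t,z):W\text{ is a walk from }u\text{ to }v\text{ with at most }\ell\text{ edges}\}.$$

Pairs with no such walk are ignored throughout. A walk is *best* for $F^\ell_{uv}$ at $(t,z)$ if it attains the minimum and has the least slope among the walks that do. Put $\ell^*=2^{\lceil\log m\rceil}$. The following lemma is a form of the description of dual bounds by paths and cycles (Shostak 1981; Aspvall and Shiloach 1980).

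**Lemma 4.** *Let $t\in T$. For each pair $u,v$, let $L_{uv}$ be a list of walks from $u$ to $v$ that contains a best walk for $F^{\ell^*}_{uv}$ at $(t,y_u^*(t))$. Then, for $v\ne0$, $y_v^*(t)$ is the least of the numbers*

$$f_W(t,0)\qquad(W\in L_{0v}),$$

$$f_W\Bigl(t,\frac{c_C(t)}{1-\gamma_C}\Bigr)\qquad(u\ne0,\ C\in L_{uu},\ \gamma_C<1,\ W\in L_{uv}).$$

**Proof.** A closed walk $C$ at $u$ with $\gamma_C<1$ implies $y_u^*\le c_C(t)/(1-\gamma_C)$. Hence every listed number is at least $y_v^*$.

Call an edge *tight* if its constraint holds with equality at $y^*$. Let $V$ be the set of nodes from which $v$ can be reached by tight edges. If $0\in V$, a simple tight path shows that $F^{\ell^*}_{0v}(t,0)=y_v^*$, and a number of the first kind attains this value.

Suppose next that a tight simple cycle of slope less than one passes through some $u\in V$. Then $F^{\ell^*}_{uu}(t,y_u^*)=y_u^*$. A best walk $C\in L_{uu}$ therefore has $\gamma_C<1$ and $c_C(t)/(1-\gamma_C)=y_u^*$. Since also $F^{\ell^*}_{uv}(t,y_u^*)=y_v^*$, a number of the second kind equals $y_v^*$.

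If neither case occurs, let $z_u$, for $u\in V$, be the least slope of a tight walk ending at $u$. Such walks stay in $V$, where all tight cycles have slope at least one. The minimum thus exists and is positive. Put $z_u=0$ outside $V$. Every tight edge $e=(u,w)$ satisfies $z_w\le\gamma_ez_u$. Moreover, increasing $y$ cannot violate a constraint with no positive coefficient. So $y^*+\eta z$ is feasible for small $\eta>0$, contrary to the choice of $y^*$. ∎

Let $H$ be the largest number of linear pieces of $z\mapsto F^\ell_{uv}(t,z)$, over all $t,u,v$ and $\ell=1,2,4,\dots,\ell^*$. These functions are increasing and concave, and

$$F^{2\ell}_{uv}(t,z)=\min_wF^\ell_{wv}\bigl(t,F^\ell_{uw}(t,z)\bigr).\tag{6}$$

A composition or minimum of such functions has no more pieces than its constituents have in total. There are at most $n+1$ pieces for $\ell=1$, and each doubling multiplies this bound by at most $2(m+1)$. Hence $H=n^{O(\log n)}$, which is Nelson's estimate. For chains $H\le m+1$, and for ordinary networks $H=1$.

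For $\ell=1,2,4,\dots,\ell^*$, we now partition $\mathbb R^k$ into convex cells with the following property. On each cell, every $F^\ell_{uv}$ is the minimum, for all $z$, over a fixed list of at most $H$ walks.

Put $p=(n+1)H^2$. For $\ell=1$, each pair has at most $p$ candidate walks. When $\ell$ is doubled, (6) supplies at most $(m+1)H^2\le p$ candidates per pair on each existing cell. The candidates are lines in $z$, with constant slopes and with intercepts affine in $t$.

To prune them, first keep one line of least intercept for each slope, breaking ties by a fixed order. Then discard each line that lies on or above the intersection point of two lines with slopes on either side of its own. One line remains for each piece of the minimum. All these decisions, for all pairs, depend only on the signs of at most $q=(m+1)^2p^3$ affine functions of $t$. Each stage therefore multiplies the number of cells by at most $(2q+1)^k$.

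The final lists contain a best walk at every $z$, namely the one giving the piece immediately to the right of $z$. By Lemma 4, on the intersection of a cell with $T$, each $y_v^*$ is the minimum of at most $p$ fixed affine functions. One more refinement, by their pairwise differences, makes $y^*$ affine. There are then at most

$$(2q+1)^{k(\lceil\log m\rceil+2)}$$

cells, and (∗) yields the next theorem.

**Theorem 2.** *Let $A$ be pre-Leontief with $n\ge2$ columns and at most two nonzeros per column, and let $b\ge0$. Every $k$-parameter affine family of costs has a cover of size $n^{O(k\log^2n)}$. For ordinary networks and for chains, size $n^{O(k\log n)}$ suffices.*

### 2.3. One Parameter

The construction of Section 2.1 relies on two concave graphs that cross many times. With one parameter, we can arrange to compare a concave graph only with straight lines. This saves a logarithmic factor in the exponent.

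**Lemma 5.** *Let $k=1$, let $z(t)$ be concave on the interval $T$, and let $\ell$ be a power of two. For each $u,v$, the set $T$ can be partitioned into at most $I(\ell)$ intervals, on each of which one walk is best for $F^\ell_{uv}$ at $(t,z(t))$. Here*

$$I(1)=2(n+1)^2,\qquad I(2\ell)=4(m+1)^3I(\ell).$$

**Proof.** For two fixed walks, $f_W(t,z(t))-f_{W'}(t,z(t))$ is a constant multiple of $z(t)$ plus an affine function. It is convex or concave, so $T$ splits into at most five intervals on which its sign is constant. For $p$ fixed walks, at most $1+4\binom p2\le2p^2$ intervals therefore suffice to fix a best one among them. This proves the case $\ell=1$.

For the induction step, consider each intermediate node $w$ in (6). The function $z_w(t)=F^\ell_{uw}(t,z(t))$ is a minimum of concave functions and hence is concave. Apply the hypothesis to $u,w$ with $z$, and to $w,v$ with $z_w$. The common refinement of all these partitions has at most $2(m+1)I(\ell)$ intervals.

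On each interval, the concatenation of the two chosen walks is best among the walks that split at $w$ into parts with at most $\ell$ edges. This holds because all the maps are strictly increasing and slopes multiply. At most $m+1$ fixed candidates remain. Comparing them divides the interval into at most $2(m+1)^2$ parts. ∎

Apply Lemma 5 to every pair $u,v$, with $\ell=\ell^*$ and $z=y_u^*$. The common refinement has at most $(m+1)^2I(\ell^*)$ intervals. On each of them, Lemma 4 applies with lists of one walk, so every $y_v^*$ is the minimum of at most $m+1$ affine functions. At most $m^2$ further cuts per interval make $y^*$ affine. Since $I(\ell^*)=n^{O(\log n)}$, we obtain the following from (∗).

**Theorem 3.** *Under the assumptions of Theorem 2, every one-parameter affine family of costs has a cover of size $n^{O(\log n)}$.*

Proposition 3 and the three theorems together give the announced orders of growth.

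**Corollary.** *We have $\Phi_1(n)=n^{\Theta(\log n)}$, and $\Phi_k(n)=n^{\Theta(k\log^2n)}$ uniformly for $2\le k\le\sqrt n$.*

## 3. REMARKS

The bounds have a geometric form. Take the first example of Theorem 1 with $k=2$, and project its feasible polytope by the three forms $c^0,c^1,c^2$. One preimage of each vertex gives a cover, so the image has $n^{\Omega(\log^2n)}$ vertices. Every linear image of the same polytope in the plane has only $n^{O(\log n)}$ vertices. To see this for forms $a,a'$, apply Theorem 3 to the costs $a+ta'$ and $-a+ta'$.

For chains, the second parameter makes the difference between linear and superpolynomial size. With one parameter, the difference between the values offered by the two edges entering a node is convex or concave. The choice of edge need change at most twice, so $2m+1$ paths form a cover. With two parameters, Theorems 1 and 2 give the worst case $n^{\Theta(\log n)}$.

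Theorem 1 limits methods that list optimal solutions for a whole family of costs. It does not bound the time needed for one cost vector, or for a parameterized search that locates one point of interest. The individual programs are in fact easy. Add $\pi_v-\gamma_e\pi_u$ to the cost of each edge $e=(u,v)$, with $\pi_0=0$ and with $\pi$ increasing fast enough in a topological order. This changes the objective by a constant and makes all costs nonnegative at the separated points. The one-pass method of Charnes and Raike (1966) then solves each of those programs.

We have not determined the constants in the exponents, nor the order of $\log\Phi_k(n)$ when $k$ is nearly as large as $n$.

## REFERENCES

ADLER, I., AND S. COSARES. 1991. A Strongly Polynomial Algorithm for a Special Class of Linear Programs. *Opns. Res.* **39**, 955–960.

ASPVALL, B., AND Y. SHILOACH. 1980. A Polynomial Time Algorithm for Solving Systems of Linear Inequalities With Two Variables per Inequality. *SIAM J. Comput.* **9**, 827–845.

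BARTH, F., S. FUNKE AND C. PROISSL. 2022. An Upper Bound on the Number of Extreme Shortest Paths in Arbitrary Dimensions. *Proc. 30th European Symposium on Algorithms.*

BEN-OR, M., AND R. CLEVE. 1992. Computing Algebraic Formulas Using a Constant Number of Registers. *SIAM J. Comput.* **21**, 54–58.

CARSTENSEN, P. J. 1983. The Complexity of Some Problems in Parametric Linear and Combinatorial Programming. Ph.D. Thesis, University of Michigan.

CHARNES, A., AND W. M. RAIKE. 1966. One-Pass Algorithms for Some Generalized Network Problems. *Opns. Res.* **14**, 914–924.

COTTLE, R. W., AND A. F. VEINOTT, JR. 1972. Polyhedral Sets Having a Least Element. *Math. Prog.* **3**, 238–249.

DADUSH, D., Z. K. KOH, B. NATURA, N. OLVER AND L. A. VÉGH. 2024. A Strongly Polynomial Algorithm for Linear Programs With at Most Two Nonzero Entries per Row or Column. *Proc. 56th ACM Symposium on Theory of Computing.*

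FOSCHINI, L., J. HERSHBERGER AND S. SURI. 2014. On the Complexity of Time-Dependent Shortest Paths. *Algorithmica* **68**, 1075–1097.

GAJJAR, K., AND J. RADHAKRISHNAN. 2019. Parametric Shortest Paths in Planar Graphs. *Proc. 60th IEEE Symposium on Foundations of Computer Science.* arXiv:1811.05115.

GAJJAR, K., G. VARMA, P. CHATTERJEE AND J. RADHAKRISHNAN. 2021. Generalized Parametric Path Problems. *Proc. 37th Conference on Uncertainty in Artificial Intelligence.*

GUSFIELD, D. 1980. Sensitivity Analysis for Combinatorial Optimization. Ph.D. Thesis, University of California, Berkeley.

LUEKER, G. S., N. MEGIDDO AND V. RAMACHANDRAN. 1990. Linear Programming With Two Variables per Inequality in Poly-Log Time. *SIAM J. Comput.* **19**, 1000–1010.

MONTÚFAR, G., R. PASCANU, K. CHO AND Y. BENGIO. 2014. On the Number of Linear Regions of Deep Neural Networks. *Advances in Neural Information Processing Systems* **27**.

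MULMULEY, K., AND P. SHAH. 2001. A Lower Bound for the Shortest Path Problem. *J. Comput. Syst. Sci.* **63**, 253–267.

MURTY, K. G. 1980. Computational Complexity of Parametric Linear Programming. *Math. Prog.* **19**, 213–219.

NELSON, C. G. 1978. An $n^{\log n}$ Algorithm for the Two-Variable-per-Constraint Linear Programming Satisfiability Problem. Technical Report, Stanford University.

SHOSTAK, R. 1981. Deciding Linear Inequalities by Computing Loop Residues. *J. ACM* **28**, 769–779.

VEINOTT, A. F., JR. 1968. Extreme Points of Leontief Substitution Systems. *Linear Alg. Appl.* **1**, 181–194.
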